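\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\usepackage[margin=1.0in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cd}{{\cal D}}
\newcommand{\cf}{{\cal F}}
\newcommand{\ch}{{\cal H}}
\newcommand{\ci}{{\cal I}}
\newcommand{\cn}{{\cal N}}
\newcommand{\cx}{{\cal X}}
\newcommand{\reals}{{\mathbb R}}
\newcommand{\complex}{{\mathbb C}}
\newcommand{\field}{{\mathbb F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\fat}{\mathrm{Fat}}
\newcommand{\rep}{\mathrm{rep}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\inner}[1]{\left\langle #1 \right\rangle}

\title{The Price of Depth in Norm-Based Generalization Bounds\\ for Smooth Neural Networks}
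\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how depth enters the sample complexity of smooth networks whose weights stay close to reference matrices. Consider the class
\[
\cn=\left\{W_t\circ\rho\circ\cdots\circ\rho\circ W_1 : \|W_i\|\le r,\ \|W_i-W_i^0\|_F\le R\right\}
\]
of width-$d$ networks on inputs in $[-1,1]^d$. For strongly bounded activations, such as the sigmoid and the softplus, Daniely and Granot proved a sample complexity bound of $\tilde O(dR^2/\epsilon^2)$. Their notation hides a factor of at least $\log^t(d)$.

We show that when the layers are $1$-Lipschitz this factor can be replaced by $t^3$, and that the exponent $3$ is optimal. For the sigmoid and the softplus the optimal exponent is $2$. If only the first layer is trained, it is $1$ for the sigmoid and $0$ for the softplus. When the layers are $\lambda$-Lipschitz for a constant $\lambda>1$, the optimal factor is $t^2\lambda^{2t}$. We also show that the loss must be bounded: with the absolute loss, uniform convergence for sigmoid networks of depth six requires a sample that is nearly quadratic in $d$.

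The lower bounds store the labels in a Reed--Muller code, and use depth to turn a smooth activation into a threshold that is sharp enough to decode it. The upper bounds inject complex Gaussian noise, under which every neuron of the network is a martingale.
\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

We study how the sample complexity of a norm-bounded network grows with its number of layers. Fix an activation $\rho:\reals\to\reals$, and reference matrices $W^0_1,\ldots,W^0_{t-1}\in M_{d\times d}$ and $W_t^0\in M_{1\times d}$ of spectral norm at most $r$. The inputs have norm at most $\sqrt d$, and the class of interest is
\[
\cn=\left\{W_t\circ\rho\circ W_{t-1}\circ\cdots\circ\rho\circ W_1 : \forall i,\ \|W_i\|\le r,\ \|W_i-W_i^0\|_F\le R\right\}.
\]
To separate the effect of depth from the effect of having more trainable weights, we also consider the subclass in which all layers but the first are frozen,
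\[
\cf=\left\{W^0_t\circ\rho\circ\cdots\circ W_2^0\circ\rho\circ W_1 : \|W_1\|\le r,\ \|W_1-W_1^0\|_F\le R\right\}.
\]
Daniely and Granot \cite{DG19} introduced approximate description length, and used it to show that $\cn$ has sample complexity $\tilde O(dR^2/\epsilon^2)$. Their theorem covers all {\em strongly bounded} activations, among them the sigmoid $\frac{e^x}{1+e^x}$ and the softplus $\ln(1+e^x)$, and it saves a factor of $d$ over earlier bounds. It is, however, a theorem about constant depth. Each layer multiplies the description length by at least $\log(d)$, so the saving is gone at depth about $\log(d)/\log\log(d)$.

How much of this cost is real? Let $L=\|\rho'\|_\infty$, and let $\lambda=rL$ be the resulting bound on the Lipschitz constant of a layer. For $\lambda>1$ one expects to pay $\lambda^{2t}$, and for $\lambda<1$ a deep network is nearly constant. The delicate case is $\lambda=1$. It is also close to the regime in which very deep networks with sigmoidal activations have been trained \cite{Xiao18}. Could the bound be free of the depth there?

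We show that it cannot, and we find the correct dependence. The sample complexity is $\tilde O(dR^2\Phi/\epsilon^2)$, where the hidden power of the logarithm is absolute and the {\em depth factor} $\Phi$ is given by table \ref{tab}.

\begin{table}[h]
\centering
\begin{tabular}{l|c|c}
 & all layers trained ($\cn$) & first layer trained ($\cf$)\\ \hline
any strongly bounded $\rho$, constant $\lambda>1$ & $t^2\lambda^{2t}$ & $\lambda^{2t}$\\
any strongly bounded $\rho$, $\lambda=1$ & $t^3$ & $t$\\
sigmoid, $\lambda=1$ & $t^2$ & $t$\\
softplus, $\lambda=1$ & $t^2$ & $1$
\end{tabular}
\caption{The depth factor $\Phi$.}\label{tab}
\end{table}

Our main result is that no exponent in the table can be lowered. For each entry we construct reference matrices, and in the first two rows also choose an activation, for which about $dR^2\Phi$ points are shattered. This holds until $dR^2\Phi$ approaches $d^2$, the number of weights in a layer. In the first and last rows the bounds match up to logarithms. In the middle rows they match up to logarithms and a factor $(R^2\Phi)^\delta$, for any fixed $\delta>0$.

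The last column separates the two activations of \cite{DG19}. Frozen $1$-Lipschitz softplus layers are essentially free. Frozen $1$-Lipschitz sigmoid layers multiply the sample complexity by their number, although they have no trainable weights and amplify no perturbation. Moreover, the sigmoid lower bounds hold with nearly the largest possible margin. As a consequence, the boundedness of the loss, which \cite{DG19} lists as a restriction to be removed, is necessary.

The earlier bounds with a mild dependence on depth pay elsewhere. For $\lambda=1$ and $\rho(0)=0$, the bound of Bartlett, Foster and Telgarsky \cite{BFT17} is $\tilde O(t^3d^2R^2/\epsilon^2)$, with the extra factor of $d$; see also \cite{NBS18}. The bounds of \cite{GRS18,Sellke23} scale with the product of the Frobenius norms. Shamir \cite{Shamir26}, who points out the $\log^t(d)$ factor in \cite{DG19}, recently proved a bound of $\tilde O(tR^4/\epsilon^4)$ for $1$-Lipschitz layers and inputs in the unit ball, but only for zero reference matrices. With general reference matrices, two-layer networks are treated in \cite{DG24,MS23}. As for lower bounds, those of \cite{BFT17,GRS18} depend on the depth through a product of norms, and the one in \cite{DG19} is for two-layer ReLU networks. The VC dimension does grow with the depth \cite{BHLM19}, but the constructions that show it respect no norm or margin constraints. Closest to our lower bounds are those of \cite{DG24,MS23}, where a hidden vector encodes many labels and a tailor-made Lipschitz function, which does not act coordinate-wise, decodes them. We build on this idea. Our task is to do the decoding with ordinary smooth layers of bounded spectral norm.

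To this end we use the local decoder of the Reed--Muller code (see \cite{Yekhanin12}). It requires sharp thresholds, and depth supplies them: $t$ iterations of $\tanh$ form a threshold at scale $1/\sqrt t$. A bit can therefore be stored in a coordinate of size about $1/\sqrt t$, and a vector of a given norm holds $t$ times more bits. If all the layers are trained, they can build this vector together, which gains another factor of $t$ or $t^2$.

For the upper bounds we add Gaussian noise to the weights, as in PAC-Bayesian analyses \cite{NBS18,NK19}, and evaluate the noisy network after adding an equal amount of {\em imaginary} noise. Imaginary noise is a known way to remove bias in measurement error models \cite{Stefanski89,NS02}. We show that it controls all the layers of a network at once, so that nothing is lost in passing from one layer to the next.

\section{Preliminaries}

\subsection{Notation}
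The instance space $\cx$ is the ball of radius $\sqrt d$ in $\reals^d$. All the sets that we shatter lie in $[-1,1]^d$. We write $\|\cdot\|$ for the Euclidean and the spectral norm, $\log$ for $\log_2$, and $\one$ for an all-ones vector. Products of vectors are taken coordinate-wise. A network of depth $t$ has $t$ matrices and $t-1$ hidden layers. Narrower networks are viewed as networks of width $d$ by padding the matrices with zeros.

Following \cite{DG19}, $\rho$ is {\em strongly bounded} if for some $B$ we have $\|\rho^{(k)}\|_\infty\le k!B^k$ for all $k\ge1$. The sigmoid and the softplus are strongly bounded \cite{DG19}, with $L=\frac14$ and $L=1$ respectively. The exponent $3$ will be attained by
\[
\rho_*(x)=\ln(e^x+e^{-x})-\tfrac12(1-\tanh x)^2 .
\]
Its derivative is $1-\tanh^2x+\tanh^3x$, so $L=1$. The derivative is holomorphic and bounded on $|\mathrm{Im}\,x|\le\pi/4$, so $\rho_*$ is strongly bounded by Cauchy's estimates. Directly from the formula,
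\begin{equation}\label{eq:rhostar}
\rho_*(x)-\rho_*(-x)=2\tanh x,\qquad\text{and}\qquad |\rho_*(x)-x|\le e^{-x}\ \text{ for }x\ge0 .
\end{equation}

\subsection{Uniform Convergence, Covering and Shattering}
For a loss $\ell$, a distribution $\cd$ and a sample $S$, let $\rep_\cd(S,\ch)=\sup_{h\in\ch}\ell_\cd(h)-\ell_S(h)$ be the largest gap between the true and the empirical loss. Let $N(\ch,m,\epsilon)$ be the least integer such that the restriction of $\ch$ to any $m$ points has an $\epsilon$-cover of that size in the $\infty$-norm.

\begin{lemma}[{\cite[Lemma 2.3]{DG19}}]\label{lem:dudley}
Fix a bounded Lipschitz loss. If $\log N(\ch,m,\epsilon)\le n/\epsilon^2$ for all $0<\epsilon\le1$, then $\E_{S\sim\cd^m}\rep_\cd(S,\ch)=O\big(\sqrt{n/m}\,\log m\big)$ for every $\cd$.
\end{lemma}

A set $A$ is {\em $\gamma$-shattered} by $\ch$ if for every $y\in\{\pm1\}^A$ some $h\in\ch$ has $y_xh(x)\ge\gamma$ for all $x\in A$. We denote the largest size of such a set by $\fat_\gamma(\ch)$.

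\begin{lemma}\label{lem:fat}
Suppose that $\ch$ $\gamma$-shatters a set $A$ of size $n$. Let $(x_i,y_i)_{i=1}^m$ be independent and uniform in $A\times\{\pm1\}$, with $m\ge n$. Then $\E\sup_{h\in\ch}\frac1m\sum_iy_ih(x_i)\ge\frac\gamma2\sqrt{n/m}$.
\end{lemma}
\begin{proof}
Let $s_x=\sum_{i:x_i=x}y_i$. The supremum is at least $\frac\gamma m\sum_x|s_x|$. We have $\E s_x^2=m/n$ and $\E s_x^4\le4(m/n)^2$, so H\"older's inequality gives $\E|s_x|\ge\frac12\sqrt{m/n}$.
\end{proof}
Apply the lemma after clipping the functions to $[-1,1]$. It shows that for the bounded Lipschitz loss $1-y\cdot\mathrm{clip}(h(x))$, uniform convergence requires $\Omega(\fat_1(\ch)/\epsilon^2)$ examples.

\subsection{Basic Inequalities}
\begin{lemma}\label{lem:tanh}
For $x\ne0$ we have $\frac23\le\frac1{\tanh^2x}-\frac1{x^2}\le1$.
\end{lemma}
\begin{proof}
Since $1\le\frac{\sinh x}{x}\le e^{x^2/6}$, we have $\frac1{x^2}-\frac13\le\frac1{\sinh^2x}\le\frac1{x^2}$. Now use $\frac1{\tanh^2x}=1+\frac1{\sinh^2x}$.
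\end{proof}

\begin{lemma}\label{lem:sauer}
If a subset of $\{\pm1\}^M$ has at least $2^{M/2}$ elements, then there are at least $M/10$ coordinates on which it realizes all sign patterns.
\end{lemma}
\begin{proof}
Otherwise the Sauer--Shelah lemma \cite{Sauer72} bounds its size by $\sum_{i\le M/10}\binom Mi\le2^{0.47M}$.
\end{proof}

\begin{lemma}\label{lem:chernoff}
Let $Z\in M_{n\times K}$ have independent columns $z_j$ with $\|z_j\|^2\le n$ and $\E z_jz_j^T\preceq2I$. Then $\|Z\|^2\le16(K+n\log(2n))$ with probability at least $\frac34$.
\end{lemma}
\begin{proof}
The matrix Chernoff bound \cite{Tropp12} gives $\Pr\big(\|\sum_jz_jz_j^T\|\ge s\big)\le n(2eK/s)^{s/n}$ for $s\ge2eK$. For the stated value of $s$ this is at most $n(2n)^{-16}$.
\end{proof}

\section{Complex Noise}

To see why real noise is not enough, take $\rho(x)=x^2$ and add $N(0,\sigma^2)$ noise to each of $d$ pre-activations. Each output is biased by $\sigma^2$. The next layer can collect these biases into an error of $\sigma^2\sqrt d$ in a single neuron, so $\sigma$ must be polynomially small in $d$. If the noise is instead $\sigma(g+\im g')$, for independent standard Gaussians $g,g'$, there is no bias, because $\E(g+\im g')^2=0$. In this section we extend this observation to deep networks. Throughout, $L>0$ and $r$ are fixed, and $\lambda=rL\ge1$.

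\subsection{Activations in a Strip}
We allow each neuron its own activation. Thus $\phi_j:\reals^d\to\reals^d$ applies a scalar function to each coordinate, and the network is $W_t\circ\phi_{t-1}\circ\cdots\circ\phi_1\circ W_1$.

\begin{definition}
The activations $\phi_1,\ldots,\phi_{t-1}$ are {\em $b$-tame} if there are $e_j\ge0$ with $\prod_j(1+e_j)\le2$ such that every coordinate of $\phi_j$ extends holomorphically to the strip $|\mathrm{Im}\,z|<b\lambda^{j-t}$, where its derivative is bounded by $L(1+e_j)$. Outside the strip we define the activation to be $0$.
\end{definition}

\begin{lemma}\label{lem:tame}
Let $\rho$ be strongly bounded with $\|\rho'\|_\infty=L$. Suppose that each neuron has an activation of the form $z\mapsto\rho(z+c)-c'$ with $c,c'\in\reals$. Then the activations are $b$-tame for
\[
b=c_\rho\Big(\sum_{k=0}^{t-1}\lambda^{-2k}\Big)^{-1/2},
\]
where $c_\rho\in(0,1]$ depends only on $\rho$. For the softplus they are $1$-tame.
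\end{lemma}
\begin{proof}
The Taylor series of $\rho$ extend it to $|\mathrm{Im}\,z|<1/B$. For real $x,y$ with $|y|\le\frac1{2B}$,
\[
|\rho'(x+\im y)-\rho'(x)-\im y\rho''(x)|\le\sum_{k\ge2}(k+1)B^{k+1}|y|^k\le8B^3y^2 .
\]
Since $\rho'(x)$ is real and $\im y\rho''(x)$ is imaginary, it follows that
\[
|\rho'(x+\im y)|\le\sqrt{L^2+4B^4y^2}+8B^3y^2\le L(1+Cy^2)
\]
for some $C=C(\rho)$. Take $e_j=Cb^2\lambda^{2(j-t)}$, with $c_\rho\le\frac1{2B}$ so small that $Cc_\rho^2\le\ln2$. For the softplus, $\rho'(z)=1/(1+e^{-z})$, and $e^{-z}$ has positive real part when $|\mathrm{Im}\,z|<1$. So we can take $e_j=0$.
\end{proof}

\subsection{Noise Stability}
A {\em complex Gaussian of variance $v$} is a vector whose real and imaginary parts have independent $N(0,v)$ coordinates. Fix an input $x$, and let $z_1=W_1x$ and $z_j=W_j\phi_{j-1}(z_{j-1})$ be the pre-activations. The output is $z_t$.

\begin{lemma}\label{lem:noise}
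Assume that the activations are $b$-tame and that $\|W_j\|\le r$. Let $\xi_1,\ldots,\xi_t$ be independent complex Gaussians of variances $v_1,\ldots,v_t$, and put $v=\sum_j\lambda^{2(t-j)}v_j$. Define
\[
\hat z_1=W_1x+\xi_1,\qquad\hat z_j=W_j\phi_{j-1}(\hat z_{j-1})+\xi_j .
\]
Then for $0<a<b$, with probability at least $1-4dt\,e^{-a^2/(16v)}$, we have $\|\hat z_j-z_j\|_\infty<a\lambda^{j-t}$ for all $j$.
\end{lemma}
\begin{proof}
For a tuple of complex vectors $\zeta=(\zeta_1,\ldots,\zeta_t)$, let $Z_j(\zeta)$ be the value of $\hat z_j$ when $\xi_i=\sqrt{v_i}\,\zeta_i$ for all $i$. Define
\[
\Omega_a=\left\{\zeta:\forall j,\ \|Z_j(\zeta)-z_j\|_\infty<a\lambda^{j-t}\right\}.
\]
By induction on the layers, $\Omega_a$ and $\Omega_b$ are open, all the $Z_j$ are holomorphic on $\Omega_b$, and $\Omega_b$ contains the closure of $\Omega_a$. On $\Omega_b$, for $i\le j$,
\[
\frac{\partial Z_j}{\partial\zeta_i}=\sqrt{v_i}\;W_jD_{j-1}\cdots W_{i+1}D_i,\qquad D_l=\mathrm{diag}\big(\phi_l'(Z_l)\big).
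\]
By tameness this matrix has norm at most $2\sqrt{v_i}\lambda^{j-i}$. Hence every coordinate $F$ of $Z_j-z_j$ has a complex gradient of squared norm at most $4\lambda^{2(j-t)}v$.

Let $\zeta(s)$ be a complex Brownian motion started at $0$, whose real and imaginary parts are independent standard Brownian motions. Let $\tau$ be its exit time from $\Omega_a$. By the Cauchy--Riemann equations, $\mathrm{Re}\,F$ and $\mathrm{Im}\,F$ are harmonic on $\Omega_b$, and the real gradient of each has the same norm as the complex gradient of $F$. By It\^o's formula, the real and imaginary parts of $F(\zeta(s\wedge\tau))$ are therefore continuous martingales that start at $0$. Their quadratic variation at time $1$ is at most $4\lambda^{2(j-t)}v$.

A continuous martingale that starts at $0$ and has quadratic variation at most $V$ reaches absolute value $u$ with probability at most $2e^{-u^2/(2V)}$ \cite[Chapter IV]{RY99}. If $\tau\le1$, then for one of at most $dt$ neurons, in some layer $j$, one of its two martingales reaches absolute value $a\lambda^{j-t}/\sqrt2$ by time $1$. Thus $\Pr(\tau\le1)\le4dt\,e^{-a^2/(16v)}$. Finally, $(Z_j(\zeta(1)))_j$ has the law of $(\hat z_j)_j$.
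\end{proof}

\subsection{From Noise to Covering Numbers}
\begin{theorem}\label{thm:cover}
Fix $b$-tame activations. Let $\ch$ be a class of networks with these activations in which $\|W_j\|\le r$ and $\|W_j-W_j^0\|_F\le R_j$. Assume that for all networks in $\ch$ and all $x\in\cx$, the input of $W_j$ has norm at most $M_j$. Then
\[
\ln N(\ch,m,\epsilon)\le2+\frac{64\,\Gamma^2\ln(8dtm)}{\min(b,\epsilon)^2},\qquad\text{where}\quad\Gamma=\sum_{j=1}^t\lambda^{t-j}R_j\big(M_j+2Lb\sqrt d\big).
\]
\end{theorem}
\begin{proof}
We may assume that $\Gamma>0$. Set
\[
\bar M_j=M_j+2Lb\sqrt d,\qquad a=\frac{\min(b,\epsilon)}2,\qquad v=\frac{a^2}{16\ln(8dtm)},\qquad\sigma_j^2=\frac{vR_j}{\Gamma\lambda^{t-j}\bar M_j}.
\]
Given a network in $\ch$, let $\hat W_j=W_j+\sigma_jG_j$, where the $G_j$ are independent real standard Gaussian matrices.

We first show how to evaluate the network at a point $x$ from $\hat W=(\hat W_1,\ldots,\hat W_t)$ alone. Start from $\hat u_0=x$. At layer $j$, abort if $\|\hat u_{j-1}\|>\bar M_j$. Otherwise draw a fresh real standard Gaussian matrix $G_j'$ and a fresh complex Gaussian $g_j$ of variance $1$, and set
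\[
\hat z_j=(\hat W_j+\im\sigma_jG_j')\hat u_{j-1}+\sigma_j\sqrt{\bar M_j^2-\|\hat u_{j-1}\|^2}\;g_j .
\]
If $j<t$, continue with $\hat u_j=\phi_j(\hat z_j)$.

For a fixed complex vector $u$, the vector $(G_j+\im G_j')u$ is a complex Gaussian of variance $\|u\|^2$. So, conditioned on all the randomness of the earlier layers, $\xi_j:=\hat z_j-W_j\hat u_{j-1}$ is a complex Gaussian of the fixed variance $v_j=\sigma_j^2\bar M_j^2$. If the procedure aborts, draw the remaining $\xi_j$ independently with these variances. The $\xi_j$ are then independent, and $\sum_j\lambda^{2(t-j)}v_j=v$. Hence the event of lemma \ref{lem:noise} has probability at least $1-\frac1{2m}$. On this event $\|\phi_j(\hat z_j)-\phi_j(z_j)\|\le2La\sqrt d$ for all $j<t$. The procedure therefore does not abort, and its output is at distance less than $a$ from the true output.

Now fix a set $A$ of $m$ points, and $N$ networks in $\ch$ whose pairwise distances in the $\infty$-norm on $A$ exceed $\epsilon$. Choose one of them uniformly at random. By a union bound, with probability at least $\frac12$ the procedure succeeds on all of $A$. Since $2a\le\epsilon$, it then identifies the chosen network. Fano's inequality \cite{CT06} gives $\frac12\ln N\le\ln2+I$, where $I$ is the mutual information between the chosen network and $\hat W$. In turn, $I$ is at most the largest KL divergence of the law of $\hat W$, given the network, from the law of $(W_j^0+\sigma_jG_j)_j$. Thus
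\[
I\le\sum_{j:R_j>0}\frac{R_j^2}{2\sigma_j^2}=\frac{\Gamma^2}{2v}=\frac{32\,\Gamma^2\ln(8dtm)}{\min(b,\epsilon)^2}.
\]
The theorem follows, as a maximal separated set is a cover.
\end{proof}

\section{Sample Complexity of Deep Networks}

We now state the results of table \ref{tab}. Below, $\ch$ is either $\cn$ or $\cf$, and $\Phi$ is the corresponding entry of the table.

\begin{theorem}\label{thm:upper}
Fix a strongly bounded $\rho$ and a constant $r$ with $\lambda=rL\ge1$. There is $C=C(\rho,r)$ such that for all $d$, $t\ge2$, $R\ge1$, $0<\epsilon\le1$ and all reference matrices,
\[
\ln N(\ch,m,\epsilon)\le\frac{C\,dR^2\Phi\,\ln(dtm)}{\epsilon^2}.
\]
Hence, for any bounded Lipschitz loss and any $\cd$,
\[
\E_{S\sim\cd^m}\rep_\cd(S,\ch)=O\left(\sqrt{\frac{dR^2\Phi\,\ln(dtm)}m}\,\log m\right).
\]
\end{theorem}

The next theorem shows that the two middle rows of the table cannot be improved.

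\begin{theorem}\label{thm:lower}
For every $\delta\in(0,1)$ there are $c>0$ and $d_0$ for which the following holds. Consider one of the cases
\begin{enumerate}
\item[(a)] $\rho$ is the sigmoid, $r=4$, $\ch=\cf$ and $\Phi=t$;
\item[(b)] $\rho$ is the sigmoid, $r=4$, $\ch=\cn$ and $\Phi=t^2$;
\item[(c)] $\rho=\rho_*$, $r=1$, $\ch=\cn$ and $\Phi=t^3$.
\end{enumerate}
Let $d\ge d_0$, $t\ge6$ and $R,\gamma\ge1$, and assume that $Y:=\max(R^2\Phi,\gamma^2t)\le d^{1-\delta}$. Then there are reference matrices for which
\[
\fat_\gamma(\ch)\ge\frac{c\,dR^2\Phi}{Y^\delta\ln^2d}.
\]
In particular, for $\gamma=1$ the bound is $c\,d\,(R^2\Phi)^{1-\delta}/\ln^2d$.
\end{theorem}

The first and the last rows are attained by the softplus.

\begin{theorem}\label{thm:softplus}
Let $\rho$ be the softplus and fix $r\ge1$, so that $\Phi=t^2r^{2t}$ for $\cn$ and $\Phi=r^{2t}$ for $\cf$. There are $c>0$ and $d_0$ such that if $d\ge d_0$, $6\le t\le d$, $R\ge1$ and $R^2\Phi\le d$, then for some reference matrices $\fat_1(\ch)\ge c\,dR^2\Phi/\ln^4d$.
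\end{theorem}

The margin has almost no effect on the bound in theorem \ref{thm:lower}. This rules out an extension of theorem \ref{thm:upper}, or of the theorem of \cite{DG19}, to unbounded Lipschitz losses.

\begin{corollary}
Let $\rho$ be the sigmoid, $r=4$, $t=6$ and $\ell(\hat y,y)=|\hat y-y|$. Fix $\delta\in(0,1)$. For large $d$ and $1\le R^2\le d^{1-\delta}/6$, there are reference matrices and a distribution $\cd$ such that for all $m\ge dR^2$,
\[
\E_{S\sim\cd^m}\rep_\cd(S,\cf)\ge\sqrt{d^{2-3\delta}R^2/m}.
\]
\end{corollary}
\begin{proof}
Case (a) with $\gamma^2=d^{1-\delta}/6$ gives a $\gamma$-shattered set of size $\Omega(d^{1-\delta}R^2/\ln^2d)$, which we may take to have at most $dR^2$ points. Draw $x$ uniformly from it, with label $4\sqrt d\,y$ for an independent uniform sign $y$. All outputs are at most $4\sqrt d$ in absolute value, so the loss of $h$ is $4\sqrt d-yh(x)$. Apply lemma \ref{lem:fat}.
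\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
Constants in this proof depend on $\rho$ and $r$. Take $b\le1$ from lemma \ref{lem:tame}. Then $b^{-2}=O(t)$ always, and $b^{-2}=O(1)$ if $\lambda>1$ or $\rho$ is the softplus. The bound of theorem \ref{thm:cover} is $O(1+\Gamma^2b^{-2}\ln(dtm)/\epsilon^2)$, so our goal is to show that $\Gamma^2b^{-2}=O(dR^2\Phi)$.

For $\cf$ we have $R_1=R$, $M_1=\sqrt d$, and $R_j=0$ for $j>1$. Hence $\Gamma=O(\lambda^tR\sqrt d)$, which gives the last column of the table.

For $\cn$ we first remove the part of the hidden layers that does not depend on the input. For $c=(c_1,\ldots,c_t)$ with $c_1,\ldots,c_{t-1}\in\reals^d$ and $c_t\in\reals$, let $h_{W,c}(x)=c_t+W_tu_{t-1}$, where
\[
u_0=x,\qquad u_j=\rho(c_j+W_ju_{j-1})-\rho(c_j).
\]
If the $c_j$ are the pre-activations of the original network at the input $0$, then $h_{W,c}$ is the original network. These pre-activations have norm $O(t\lambda^t\sqrt d)$. Moving each $c_j$ by at most $\eta$ changes $h_{W,c}$ by $O(t\lambda^t\eta)$. So, up to an error of $\epsilon/2$, we can restrict $c$ to a fixed net of log-size
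\[
O\big(dt\ln(2dt\lambda^t/\epsilon)\big)=O\big(dt^2\ln(dt)/\epsilon\big).
\]
As $R^2\Phi\ge t^2$, this is within the claimed bound. It remains to cover the networks $h_{W,c}$ for a fixed $c$, and lemma \ref{lem:tame} applies to their activations.

We have $\|u_j\|\le\lambda^j\sqrt d$, and therefore $\Gamma=O(t\lambda^tR\sqrt d)$. This gives every row except that of the sigmoid. The derivative of the sigmoid is even and decreases on $[0,\infty)$. Hence $|\rho(c+s)-\rho(c)|\le\rho(|s|/2)-\rho(-|s|/2)=\tanh(|s|/4)$ for all real $c,s$. For $r=4$, the vector $w=W_ju_{j-1}/4$ has norm at most $\|u_{j-1}\|$. By lemma \ref{lem:tanh} and concavity,
\[
\frac{\|u_j\|^2}d\le\frac1d\sum_{i=1}^d\frac{w_i^2}{1+\frac23w_i^2}\le\frac{\|u_{j-1}\|^2/d}{1+\frac23\|u_{j-1}\|^2/d}.
\]
Thus $\|u_j\|^2\le d/(1+\frac23j)$. Since also $b\le1/\sqrt t$, we get $\Gamma=O\big(R\sum_j\sqrt{d/j}\big)=O(R\sqrt{dt})$, and $\Gamma^2b^{-2}=O(dR^2t^2)$. The bound on $\rep$ follows from lemma \ref{lem:dudley}.\qed

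\section{Proof of Theorems \ref{thm:lower} and \ref{thm:softplus}}

The shattered points will be indexed by pairs $(j,a)$. The trained layers use $j$ to load a vector $z_j$ that encodes many labels, and the remaining layers, which are frozen, use $a$ to extract one of them. We describe the encoding, the extraction and the loading, in this order.

For $n$ a power of two, we index the coordinates of $\reals^n$ by $\field_2^{\log n}$. We write $\chi_a(\omega)=(-1)^{\inner{a,\omega}}$ for the characters, and $H=(\chi_a(\omega)/\sqrt n)_{a,\omega}$ for the Walsh matrix. It is symmetric and orthogonal, and
\begin{equation}\label{eq:shift}
H(\chi_a\cdot Hz)=z(a+\cdot).
\end{equation}

\subsection{Storing Labels in Codewords}
Let $k\ge2$, let $q\ge4k$ be a power of two, and let $n=q^k$. Identify $\field_q^k$ with $\field_2^{\log n}$ as additive groups, and let $\mathrm{Tr}:\field_q\to\field_2$ be the trace. A {\em codeword} is a vector $z\in\{\pm1\}^n$ of the form $z(p)=(-1)^{\mathrm{Tr}f(p)}$, where $f$ is a polynomial on $\field_q^k$ of total degree at most $q-2$. It is {\em flat} if $\|Hz\|_4^4\le6n$.

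A {\em punctured line} is a set $\{sp:s\in\field_q\setminus\{0\}\}$ with $p\ne0$. The punctured lines partition $\field_q^k\setminus\{0\}$. A univariate polynomial of degree at most $q-2$ sums to zero over $\field_q$. Hence, for every codeword $z$, point $a$ and punctured line $l$,
\begin{equation}\label{eq:local}
z(a)=\prod_{p\in l}z(a+p).
\end{equation}

\begin{lemma}\label{lem:code}
For every $K\ge1$ there is a set $\ci\subset[K]\times\field_q^k$ of size at least $\frac{Kn}{10(2k)^k}$ with the following property. For every $y\in\{\pm1\}^\ci$ there is a matrix $Z$ whose columns $z_1,\ldots,z_K$ are flat codewords, such that $z_j(a)=y_{j,a}$ for all $(j,a)\in\ci$, and $\|Z\|^2\le16(K+n\log(2n))$.
\end{lemma}
\begin{proof}
Let $z$ be the codeword of a uniformly random polynomial. Let $G\subset\field_q^k$ be a product of $k$ sets of size $\lceil(q-1)/k\rceil$, so that $|G|\ge\max(4,n/(2k)^k)$. Any values on $G$, and any values on four points, can be interpolated by a polynomial of degree at most $q-2$. So the coordinates of $z$ in $G$ are independent uniform signs, and so are any four coordinates. In particular $\E zz^T=I$ and $\E\|Hz\|_4^4\le3n$. It follows that $z$ is flat with probability at least $\frac12$, and that $\E[zz^T\mid z\text{ is flat}]\preceq2I$.

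Draw $K$ independent codewords. By lemma \ref{lem:chernoff}, applied conditionally, with probability at least $2^{-K-1}$ they are all flat and $Z$ obeys the norm bound. Each sign pattern on $[K]\times G$ has probability $2^{-K|G|}$. So such matrices realize at least $2^{K|G|-K-1}\ge2^{K|G|/2}$ patterns. Apply lemma \ref{lem:sauer}.
\end{proof}

\subsection{Decoding with Iterated Activations}
\begin{definition}
A {\em clipper} is an odd $1$-Lipschitz function $\psi$ with $\frac u{1+u}\le\psi(u)\le\min(u,1)$ for $u\ge0$.
\end{definition}
A clipper is close to the identity on small inputs and to the sign on large ones:
\begin{equation}\label{eq:clip}
|\psi(u)-u|\le u^2,\qquad|\psi(u)-\sign(u)|\le\frac1{1+|u|}.
\end{equation}
Let $\tau_T$ be the $T$-fold iterate of $\tanh$, and let $\theta_T=\lim_{x\to\infty}\tau_T(x)$. The sequence $\theta_T$ is decreasing.

\begin{lemma}\label{lem:iterate}
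For $T\ge1$ we have $\frac1T\le\theta_T^2\le\frac3{2T}$, and $\psi_T(u):=\tau_T(\theta_Tu)/\theta_T$ is a clipper.
\end{lemma}
\begin{proof}
By lemma \ref{lem:tanh}, $\tau_T(x)^{-2}-x^{-2}\in[\frac23T,T]$, which gives the first claim. In the second, only the lower bound on $\psi_T$ needs proof. The function $g(y)=\coth(1/y)$, with $g(0)=1$, has derivative $(1/y)^2/\sinh^2(1/y)\in[0,1]$. Hence for $x>0$,
\[
1/\tau_T(x)=g^{\circ T}(1/x)\le g^{\circ T}(0)+1/x=1/\theta_T+1/x .
\]
Substitute $x=\theta_Tu$.
\end{proof}

\begin{lemma}\label{lem:decoder}
Let $T\ge2$ and $\alpha\ge q^{25}/\sqrt T$. There is a $\tanh$ network $g:\reals^{3n}\to\reals$ with $T$ hidden layers, width at most $4q^{24}n$ and spectral norms at most $1$, such that for every flat codeword $z$ and every $a\in\field_q^k$,
\[
z(a)\,g\big(\alpha(z,\chi_a,\one)\big)\ge\frac1{2q}\sqrt{\frac nT}.
\]
\end{lemma}
\begin{proof}
Let $T_1=\lfloor T/2\rfloor$, $T_2=\lceil T/2\rceil$, $\psi=\psi_{T_1}$ and $\tilde\psi=\psi_{T_2}$. We first construct matrices with $\|F_1\|,\|F_2\|\le q^{12}$ and $\|F_3\|\le q/\sqrt n$ such that
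\begin{equation}\label{eq:ideal}
z(a)\,F_3\,\tilde\psi\big(F_2\,\psi(F_1(z,\chi_a,\one))\big)\ge\tfrac12 .
\end{equation}

{\em Step 1: shifting the codeword by $a$.} Let $\eta=1/(100q^3)$ and
\[
F_1(z,\chi,e)=\big(\eta Hz+\eta^{-2}(e-\chi),\ \ \eta Hz+\eta^{-2}(e+\chi),\ \ 2\eta^{-2}\chi,\ \ e\big).
\]
As $q\ge8$, we have $\|F_1\|\le7\eta^{-2}\le q^{12}$. Write $(f_1,f_2,f_3,f_4)=\psi(F_1(z,\chi_a,\one))$ and $w=Hz$. Checking the two possible values of $\chi_a$, we see that in each coordinate
\[
f_1-f_2+f_3=\chi_a\cdot\left[\psi(\eta w)-\psi(2\eta^{-2}+\eta w)+\psi(2\eta^{-2})\right].
\]
By \eqref{eq:clip}, the first term in the brackets is within $\eta^2w^2$ of $\eta w$. If $|\eta w|\le1$, the other two values of $\psi$ both lie in $[1-\eta^2/2,1]$. Otherwise they differ by at most $|\eta w|\le\eta^2w^2$. So the bracket is within $\eta^2(2w^2+\frac12)$ of $\eta w$. Define $\tilde z=\eta^{-1}H(f_1-f_2+f_3)$. By \eqref{eq:shift} and flatness,
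\begin{equation}\label{eq:err}
\|\tilde z-z(a+\cdot)\|\le\eta\left(2\|w\|_4^2+\tfrac12\sqrt n\right)\le6\eta\sqrt n .
\end{equation}
The constant $1$ is also available, as the linear function $\bar f=\inner{f_4,\one}/(n\psi(1))$. This function has norm at most $2/\sqrt n$.

{\em Step 2: parities along the lines.} Let $i$ range over the $q-1$ even integers with $|i|\le q-2$, and put $\varepsilon_i=(-1)^{(q-2-i)/2}$. We use the classical expression of parity by thresholds: if $s$ is the sum of $q-1$ signs, then their product is $\sum_i\varepsilon_i\sign(s-i)$. Indeed, both equal $1$ at $s=q-1$, and both change sign whenever $s$ drops by $2$.

There are $n_0=\frac{n-1}{q-1}\ge\frac nq$ punctured lines. Let $F_2$ have one row for each pair $(l,i)$, which computes
\[
4q\Big(\sum_{p\in l}\tilde z(p)-i\bar f\Big).
\]
Let $F_3$ give the neuron $(l,i)$ the weight $\varepsilon_i/n_0$. Since the lines are disjoint, $\|F_2\|\le4q(\sqrt3q/\eta+2q)\le q^{12}$. Also $\|F_3\|=\frac{q-1}{\sqrt{n-1}}\le\frac q{\sqrt n}$.

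If $\tilde z$ were exactly $z(a+\cdot)$, every argument of $\tilde\psi$ would have absolute value at least $4q$. By \eqref{eq:local} and \eqref{eq:clip}, the output would then be within $\frac{q-1}{1+4q}\le\frac14$ of $z(a)$. By \eqref{eq:err}, using the actual $\tilde z$ changes the output by at most
\[
\frac{4q(q-1)}{n_0}\,\|\tilde z-z(a+\cdot)\|_1\le24q^3\eta\le\tfrac14 .
\]
This proves \eqref{eq:ideal}.

{\em Step 3: making the layers $1$-Lipschitz.} The first matrix of $g$ is a stack of $q^{24}$ copies of $(\theta_{T_1}/\alpha)F_1$. Its norm is at most $q^{24}\theta_{T_1}/\alpha\le1$, because $\theta_{T_1}\le3/\sqrt T$. It is followed by $T_1-1$ identity matrices. Hidden layer $T_1$ then holds $q^{24}$ copies of $\theta_{T_1}(f_1,\ldots,f_4)$. The next matrix averages the copies, an operation of norm $q^{-12}$, and applies $(\theta_{T_2}/\theta_{T_1})F_2$. So its norm is at most $1$. It is followed by $T_2-1$ identity matrices, and finally by $(\sqrt n/q)F_3$. The output of $g$ is the output of the network in \eqref{eq:ideal} multiplied by $\theta_{T_2}\sqrt n/q$, and $\theta_{T_2}\ge1/\sqrt T$.
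\end{proof}

The sigmoid and $\rho_*$ simulate $\tanh$ exactly, using two neurons for each one. Let $Ju=(u,-u)/\sqrt2$. Take $(r,\kappa)=(4,\sqrt8)$ for the sigmoid and $(r,\kappa)=(1,\sqrt2)$ for $\rho_*$. For the sigmoid $\rho(x)-\rho(-x)=\tanh(x/2)$, and for $\rho_*$ we have \eqref{eq:rhostar}. In both cases $rJ^T\rho(Ju)=\kappa\tanh(u/\kappa)$. This gives the following lemma.

\begin{lemma}\label{lem:simulate}
If the $\tanh$ network with matrices $V_1,\ldots,V_t$ computes $g$, then the $\rho$ network with matrices $JV_1,\ rJV_2J^T,\ldots,\ rJV_{t-1}J^T,\ rV_tJ^T$ computes $x\mapsto\kappa\,g(x/\kappa)$.
\end{lemma}

\subsection{Loading with Nearly Linear Activations}
From now on $d$ is large, $\Lambda=\lceil10^6\ln d\rceil$, and $D$ is the largest power of two with $36\Lambda^2D\le d$. Thus $D=\Theta(d/\ln^2d)$. For $n'\le D$ we write vectors of $\reals^{D+3n'}$ as $(u,v,\chi,e)$, with $u\in\reals^D$ and $v,\chi,e\in\reals^{n'}$. For $E\in M_{n'\times D}$ we let
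\[
N_E(u,v,\chi,e)=(0,Eu,0,0).
\]
The next lemma applies to both $\rho_*$ and the softplus. It shows that small perturbations of many layers can add up coherently.

\begin{lemma}\label{lem:linear}
Let $\rho$ be $1$-Lipschitz, with $|\rho(x)-x|\le e^{-x}$ for $x\ge0$. Let $r\ge1$ and $1\le s\le d$ satisfy $r^s\le d$, and let $\mu_1,\ldots,\mu_s\ge0$ have sum $\nu\le\frac18$. There are a number $p\ge\Lambda r^s/2$, and inputs $x(u,\chi)\in[0,1]^d$ for $u\in\{\pm1\}^D$ and $\chi\in\{\pm1\}^{n'}$, for which the following holds. For every $E$ with $\|E\|\le4$ and $E\one=0$ there are matrices $W_1(E),\ldots,W_s(E)$ such that
\begin{enumerate}
\item $\|W_i(E)\|\le r$ and $\|W_i(E)-W_i(0)\|_F\le r\mu_i\|E\|_F$;
\item if $\|Eu\|_\infty\le1$, then on the input $x(u,\chi)$, hidden layer $s$ is within Euclidean distance $1/d$ of $p\big(2\cdot\one+(u,\nu Eu,\chi,0)\big)$.
\end{enumerate}
\end{lemma}
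\begin{proof}
Let $x(u,\chi)$ consist of $9\Lambda^2$ copies of $\frac13(2\cdot\one+(u,0,\chi,0))$. Summing the copies and dividing by $3\Lambda$ is a map of norm $1$, and it produces $w_0=\Lambda(2\cdot\one+(u,0,\chi,0))$. Let $V_i=\frac r{1+4\mu_i}(I+\mu_iN_E)$. Take $W_i(E)=V_i$, preceded for $i=1$ by the summation. Item 1 is then immediate.

Put $w_i=V_iw_{i-1}$. Since $E\one=0$,
\[
w_i=p_i\big(2\cdot\one+(u,(\mu_1+\cdots+\mu_i)Eu,\chi,0)\big),\qquad p_i=\Lambda\prod_{l\le i}\frac r{1+4\mu_l}\ge\frac{\Lambda r^i}2 .
\]
All coordinates of $w_i$ are at least $\Lambda/2$, so $\|\rho(w_i)-w_i\|\le\sqrt d\,e^{-\Lambda/2}$. Each layer is $r$-Lipschitz. Hence hidden layer $s$ is within $sr^s\sqrt d\,e^{-\Lambda/2}\le1/d$ of $w_s$.
\end{proof}

\subsection{Shattering with the Sigmoid and with $\rho_*$}
\begin{proof}[Proof of theorem \ref{thm:lower}]
Constants in this proof depend only on $\delta$. Write $X=R^2\Phi$, and fix $k$ with $k-2\ge108/\delta$. Let $q$ be the least power of two with $q\ge\max(300,4k)$ and $q^{k-2}\ge16Y$. Set
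\[
n=q^k,\qquad P=q^{52},\qquad n'=Pn,\qquad K=\left\lfloor\frac{DX}{2n'}\right\rfloor .
\]
We have $q^{k-2}=O(Y)$, and so $q^{54}=O(Y^{\delta/2})$ and $n'=O(Y^{1+\delta/2})=O(d^{1-\delta/2})$. For large $d$ it follows that $2n'\log(2n)\le D$ and $K\ge1$. As $X\le n$, we also get
\begin{equation}\label{eq:budget}
P\big(K+n\log(2n)\big)\le D,\qquad n'K\le DX .
\end{equation}
The set $\ci$ of lemma \ref{lem:code} has size $\Omega(Kn)=\Omega(DX/P)=\Omega\big(dX/(Y^\delta\ln^2d)\big)$. It is therefore enough to $\gamma$-shatter points $x_{j,a}$ indexed by $\ci$.

Let $u_1,\ldots,u_K\in\{\pm1\}^D$ be distinct non-constant characters, and let $U$ be the matrix with these columns. A bar will denote a stack of $P$ copies. Given labels $y\in\{\pm1\}^\ci$, take $Z$ from lemma \ref{lem:code} and set $E=\bar ZU^T/D$. By \eqref{eq:budget},
\[
Eu_j=\bar z_j,\qquad E\one=0,\qquad\|E\|\le4,\qquad\|E\|_F^2\le X .
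\]
The network will depend on the labels only through $E$, and the reference matrices will be those obtained for $E=0$.

Let $\beta=1/(100\sqrt t)$. In each case we will construct a {\em loader}. It consists of $s\le t/2$ hidden layers, followed by a linear map $\Pi$ that has norm at most $1$ and does not depend on $E$. It maps $x_{j,a}$ to
\[
\beta\,(\bar z_j,\bar\chi_a,\one).
\]
In cases (a) and (b) the loader uses $\tanh$, is exact, and has Frobenius distances at most $R/4$ from the reference. In case (c) it uses $\rho_*$, errs by at most $1/d$, and has Frobenius distances at most $R$. In all cases its spectral norms are at most $1$.

Let us see that this suffices. Summing the $P$ copies and dividing by $\sqrt P$ is a map of norm $1$, which yields $\beta q^{26}(z_j,\chi_a,\one)$. We append the network of lemma \ref{lem:decoder} with $T=t-1-s\ge\max(2,t/4)$, and absorb $\Pi$ and the summation into its first matrix. We take $\alpha=\beta q^{26}$ in cases (a) and (b), and $\alpha=\beta q^{26}/\sqrt2$ in case (c). Both values are at least $q^{25}/\sqrt T$, since $q\ge300$. The margin given by the lemma is at least $\frac1{2q}\sqrt{n/t}\ge2\gamma$.

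In cases (a) and (b) we apply lemma \ref{lem:simulate} to the whole network, and multiply the first matrix by $\sqrt8$. We get a sigmoid network whose output is $\sqrt8$ times that of the $\tanh$ network. Its spectral norms are at most $4$ and its Frobenius distances are at most $R$. In case (c) we apply lemma \ref{lem:simulate} only to the decoder. The decoder is $1$-Lipschitz, so the margin is at least $2\gamma-1/d\ge\gamma$. In all cases the depth is $t$ and the hidden layers have width at most $8D\le d$. It remains to construct the loaders.

{\em Case (a).} Let $s=1$, $x_{j,a}=(u_j,\bar\chi_a,\one)$ and $\mu=1/(4\sqrt t)$. The first matrix is $(u,\chi,e)\mapsto\mu(Eu,\chi,e)$. Its norm is at most $1$, and its distance from the reference is $\mu\|E\|_F\le R/4$. Since $\tanh$ is odd, the hidden layer equals $\tanh(\mu)(\bar z_j,\bar\chi_a,\one)$. We have $\tanh(\mu)\ge\beta$, so $\Pi$ can be a scalar. Only the first matrix depends on $E$, as required for $\cf$.

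{\em Case (b).} Let $s=\lfloor t/2\rfloor$, $x_{j,a}=(u_j,0,\bar\chi_a,\one)$, $\mu=\frac1{4t}$ and $\vartheta=1-\frac1t$. All $s$ matrices equal $\vartheta(I+\mu N_E)$. Their norm is at most $\vartheta(1+\frac1t)\le1$, and their distance from the reference is at most $\mu\|E\|_F\le R/4$. Since $\tanh$ is odd, hidden layer $i$ is exactly $(\beta_iu_j,\alpha_i\bar z_j,\beta_i\bar\chi_a,\beta_i\one)$, where
\[
\beta_0=1,\qquad\alpha_0=0,\qquad\beta_{i+1}=\tanh(\vartheta\beta_i),\qquad\alpha_{i+1}=\tanh\big(\vartheta(\alpha_i+\mu\beta_i)\big).
\]
Lemma \ref{lem:tanh} gives $\beta_{i+1}^{-2}\le\vartheta^{-2}\beta_i^{-2}+1$. As $\vartheta^s\ge\frac12$, we get $\beta_i^{-2}\le4(i+1)\le4t$ for $i\le s$. So with $\Delta=1/(32t^{3/2})$ we have $\mu\beta_i\ge4\Delta$.

We claim that $\alpha_i\ge i\Delta$ for $i\le s$. Assume this for some $i<s$, and put $w=(i+4)\Delta$. As $i+4\le t$, we have $w^2\le1/t$, and therefore
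\[
\alpha_{i+1}\ge\tanh(\vartheta w)\ge\vartheta w-w^3/3\ge(1-2/t)w\ge(i+2)\Delta .
\]
This proves the claim. Hence $\alpha_s\ge t\Delta/3\ge\beta$, and also $\beta_s\ge\beta$. The map $\Pi$ drops the first block and shrinks the other three to amplitude $\beta$.

{\em Case (c).} Let $s=\lfloor t/2\rfloor$. Apply lemma \ref{lem:linear} with $r=1$ and $\mu_i=1/(4t^{3/2})$, and let $x_{j,a}=x(u_j,\bar\chi_a)$. The distances from the reference are at most $\mu_i\|E\|_F\le R$, and $\frac1{12\sqrt t}\le\nu\le\frac18$. Set
\[
\Pi(u,v,\chi,e)=\frac\beta p\left(\frac{v-e}\nu,\ \chi-e,\ \frac e2\right).
\]
This map has norm at most $\beta(\sqrt2/\nu+2)\le1$, and it sends $p(2\cdot\one+(u_j,\nu\bar z_j,\bar\chi_a,0))$ to $\beta(\bar z_j,\bar\chi_a,\one)$.
\end{proof}

\subsection{Shattering with the Softplus}
For the softplus the Walsh transform serves as the code, and a single hidden layer decodes it.

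\begin{proof}[Proof of theorem \ref{thm:softplus}]
Let $K=D-1$, and define $u_j$ and $U$ as above. Let $n\ge4$ be the largest power of two that is at most $\min(D,4R^2\Phi/r^6)$. We use the indices $(j,a)$ with $j\in[K]$ and $a\in\field_2^{\log n}\setminus\{0\}$. Their number is $K(n-1)=\Omega(dR^2\Phi/\ln^4d)$.

For labels $y$, let $z_j=n^{-1/2}\sum_{a\ne0}y_{j,a}\chi_a$, and let $Z$ have these columns. Then $\inner{z_j,\one}=0$ and $\inner{z_j,\chi_a}=\sqrt n\,y_{j,a}$. Call $y$ {\em good} if $\|Z\|^2\le16\Lambda D$ and $\|z_j\|_\infty\le\sqrt\Lambda$ for all $j$. For uniform $y$, the first condition fails with probability at most $\frac14$, by lemma \ref{lem:chernoff}. The second fails with probability at most $2Kne^{-\Lambda/2}\le\frac14$, by Hoeffding's inequality. By lemma \ref{lem:sauer}, it is thus enough to realize every good $y$ with margin $1$.

For good $y$ let $E=ZU^T/(D\sqrt\Lambda)$. Then $Eu_j=z_j/\sqrt\Lambda$, $E\one=0$, $\|E\|\le4$ and $\|E\|_F\le\sqrt n$. Apply lemma \ref{lem:linear} with $n'=n$, $s=t-2$ and $\nu=r^{2-t}/8$, to the inputs $x(u_j,\chi_a)$. For $\cn$ take $\mu_i=\nu/s$ for all $i$. For $\cf$ take $\mu_1=\nu$ and $\mu_i=0$ for $i>1$. In both cases $r\mu_i\sqrt n\le R$, by the choice of $n$.

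The last two matrices are frozen. They are $(u,v,\chi,e)\mapsto\frac14(v+\chi-2e,\ \chi-e)$ and $(\one,-\one)^T/\sqrt{2n}$, and both have norm at most $1$. Up to an error of norm $1/d$, the pre-activations of the last hidden layer are
\[
\frac p4\Big(\chi_a+\frac\nu{\sqrt\Lambda}z_j,\ \chi_a\Big).
\]
All these numbers have absolute value at least $\Lambda/10$, and there the softplus is within $e^{-\Lambda/10}$ of the ReLU. Hence, up to an error smaller than $1$, the output is
\[
\frac{p\nu}{4\sqrt{2n\Lambda}}\inner{z_j,\frac{\one+\chi_a}2}=\frac{p\nu}{8\sqrt{2\Lambda}}\,y_{j,a}.
\]
Since $p\nu\ge\Lambda/16$, the coefficient of $y_{j,a}$ is at least $\sqrt\Lambda/182\ge2$.
\end{proof}

\section{Future Work}
The factor $Y^\delta$ in theorem \ref{thm:lower} comes from the number of queries of the Reed--Muller decoder. We do not know whether it can be replaced by a power of a logarithm. Our lower bounds also stop at about $d^2$ points, while $\cn$ has about $td^2$ parameters, and the range in between remains open.

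The reference matrices in our constructions are chosen for the purpose. It would be interesting to know whether random orthogonal matrices have the same depth factor or a smaller one.

Finally, for $\lambda=1$ we found the exponents of the sigmoid, of the softplus, and of the worst activation. The upper bound is governed by two quantities: the width of the strip in which $|\rho'|\le(1+1/t)L$, and the rate at which the hidden layers decay. Do they determine the depth factor of every strongly bounded activation that is not affine?

\end{document}
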